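\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{bm}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Weff}{\mathbf{W}_{\mathrm{eff}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xf}{\mathbf{x}_{\mathrm{f}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dr}{\,\mathrm{d}r}
\newcommand{\Elb}{\underline{E}}
\newcommand{\Eub}{\overline{E}}

\begin{document}

\title{A short proof of control energy scaling in nondegenerate undirected temporal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
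The energy needed to steer a temporal network depends on how long each of its snapshots lasts.
Li, Cornelius, Liu, Wang and Barab\'asi described this dependence by scaling laws, obtained from an entrywise expansion of a Gramian matrix for the easiest control direction and from simulations for the hardest.
Here we give one short proof for both directions, for any number of undirected, individually controllable snapshots and any number of driver nodes.
For short snapshots the power laws follow from analyticity.
For long snapshots a monotonicity argument reduces each extreme eigenvalue of the Gramian to a scalar integral, under a nondegeneracy condition on the extreme eigenvectors of the snapshots.
This condition holds in the Laplacian model of Li \textit{et al.}\ and for almost all undirected snapshots, and the laws can fail without it.
The proof also supplies a missing factor in a borderline case and corrects the numerically fitted powers.
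\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Many networked systems can be reached from the outside only through a few driver nodes.
Controllability tells us whether these nodes suffice to steer the system \cite{Kalman1960,Liu2011}, and the control energy tells us at what price.
For static networks, Yan \textit{et al.}\ described how the smallest and largest energies scale with the control time \cite{Yan2012}.
Duan \textit{et al.}\ treated both through traces of powers of the Gramian and of its inverse \cite{Duan2018}.
In control theory, the cost of fast control of a time-invariant system was determined by Seidman \cite{Seidman1988}, and recent work gives finer asymptotics of the Gramian for short \cite{Trelat2026} and long \cite{Umezu2026} horizons.

The links of a real network, however, often change in time \cite{Holme2012}, and this can lower the control energy considerably \cite{Li2017Science}.
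Li \textit{et al.}\ \cite{Li2017} found the corresponding scaling laws.
For short snapshots the energy follows a power law.
For long snapshots it decays exponentially, decays algebraically or levels off, according to the last snapshot and to partial sums of the extreme eigenvalues of the sequence.
Their derivation writes out every entry of the Gramian in the eigenbases of all the snapshots and estimates the largest eigenvalue by the trace, case by case.
The laws for the smallest eigenvalue rest on numerical fits.
Duan \textit{et al.}\ suggested that their method could be carried over to temporal networks, but we know of no complete proof in that setting.

Here we prove the laws for undirected, individually controllable snapshots, assuming a nondegeneracy condition when the snapshots are long.
We follow one solution of the adjoint equation and never compute an entry of the Gramian.
Cutting time into windows of bounded length removes the driver nodes from the problem.
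The rescaled length of the solution is then monotone, and so lies between its two end values.
Both ideas are classical: the first is the usual use of Kalman's uniform complete observability \cite{Kalman1960}, and the second is the computation behind Wa\.zewski's inequality \cite{Wazewski1948}.
What we add is that together they give both extreme eigenvalues up to constant factors.
Some statements of Ref.~\cite{Li2017} are not correct as printed, and Sec.~\ref{sec:general} lists the differences.

\section{Control Energy and the Adjoint Equation}
\label{sec:energy}

We use the setting of Ref.~\cite{Li2017}.
There are $N$ nodes and $M$ snapshots, each of duration $h$, and we put $T=Mh$.
The state obeys
\begin{equation}
\label{dynamics}
\dot{\x}=\A(t)\x+\B\uu,\qquad \A(t)=\A_m\quad\text{for }(m-1)h\le t<mh .
\end{equation}
The columns of $\B$ are the coordinate vectors of $p$ distinct driver nodes, so $\|\B\|=1$.
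Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm.
Throughout, each $\A_m$ is real and symmetric, and each snapshot is controllable.
The latter means that its Gramian
\[
\W_m(h)=\int_0^h \e^{\A_m r}\B\B^\top\e^{\A_m r}\dr
\]
is positive definite for every $h>0$.
Let $E^*(\x_0,\xf)$ be the least value of $\frac12\int_0^T|\uu|^2\dt$ among inputs that lead from $\x(0)=\x_0$ to $\x(T)=\xf$.

For $\y\in\mathbb{R}^N$, let $\z=\z_\y$ solve the adjoint equation
\begin{equation}
\label{adjoint}
\dot{\z}=-\A(t)\z,\qquad \z(T)=\y .
\end{equation}
The derivative of $\z^\top\x$ is $(\B^\top\z)^\top\uu$, so
\begin{equation}
\label{duality}
\y^\top\x(T)-\z(0)^\top\x_0=\int_0^T(\B^\top\z)^\top\uu\dt .
\end{equation}
The effective Gramian of Refs.~\cite{Li2017Science,Li2017} is the symmetric matrix given by
\begin{equation}
\label{gramian}
\y^\top\Weff\,\y=\int_0^T|\B^\top\z_\y|^2\dt .
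\end{equation}
It is positive definite, because the last snapshot alone contributes $\y^\top\W_M\y$.

\section{Best and Worst Control Directions}
\label{sec:bounds}

We recall the standard derivation of the optimal energy.
Put $\dd=\xf-\e^{\A_Mh}\cdots\e^{\A_1h}\x_0$.
By Eq.~(\ref{duality}), an input reaches $\xf$ exactly when $\int_0^T(\B^\top\z_\y)^\top\uu\dt=\y^\top\dd$ for all $\y$.
By Eq.~(\ref{gramian}), the input $\uu^*=\B^\top\z_{\y^*}$ with $\y^*=\Weff^{-1}\dd$ does so.
Any other such input differs from $\uu^*$ by a function orthogonal to $\uu^*$ in $L^2$.
Hence $\uu^*$ is optimal, and
\[
E^*(\x_0,\xf)=\tfrac12\,\dd^\top\Weff^{-1}\dd .
\]
For $\x_0=\zero$ and $|\xf|=1$, the smallest and largest energies are therefore
\[
\Elb=\frac{1}{2\eta_{\max}},\qquad \Eub=\frac{1}{2\eta_{\min}},
\]
where $\eta_{\max}$ and $\eta_{\min}$ are the extreme eigenvalues of $\Weff$.

One convention lets us discuss the two bounds together.
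We write $E$ for either of them, and set
\[
\lambda_m=
\begin{cases}
\text{the largest eigenvalue of }\A_m & \text{if }E=\Elb,\\
\text{the smallest eigenvalue of }\A_m & \text{if }E=\Eub.
\end{cases}
\]
Let $\Pj_m$ be the orthogonal projector onto the eigenspace of $\lambda_m$.
We call the network \emph{nondegenerate} for the bound $E$ if
\begin{equation}
\label{nondeg}
\Pj_1\Pj_2\cdots\Pj_M\neq\zero .
\end{equation}
When the $\lambda_m$ are simple, this says that the extreme eigenvectors of consecutive snapshots are not orthogonal.

The networks studied numerically in Ref.~\cite{Li2017} are always nondegenerate.
There $\A_m=\lambda_m\Id-\mathbf{L}_m$, where $\mathbf{L}_m$ is a Laplacian with positive link weights for $\Elb$ and negative link weights for $\Eub$.
In both cases every $\Pj_m$ fixes $(1,\dots,1)^\top$, and so does the product.
Condition (\ref{nondeg}) also holds for almost all symmetric snapshots (SI Sec.~\ref{si:nondeg}).

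\section{The Scaling Laws for Two Snapshots}

The form of the answer can be seen in a network with a single node.
For two snapshots its Gramian is the number
\[
\e^{2\lambda_2h}\int_0^h\e^{2\lambda_1r}\dr+\int_0^h\e^{2\lambda_2r}\dr .
\]
The first term describes an input applied during the first snapshot and then amplified or damped by the second.
The other term describes an input applied during the second snapshot.
We will show that for large $h$ this expression gives $1/E$, up to constant factors, in every nondegenerate network with two snapshots.
Table~\ref{tab:two} lists the outcomes.
We write $f\asymp g$ when $f/g$ stays between two positive constants for all large $h$.
These constants may depend on the snapshots and on the driver nodes.

\begin{table}[h]
\caption{Order of $E$ for large $h$ in a nondegenerate network with two undirected, controllable snapshots.
The table gives $\Elb$ when $\lambda_1,\lambda_2$ are the largest eigenvalues of the snapshots, and $\Eub$ when they are the smallest.}
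\label{tab:two}
\begin{ruledtabular}
\begin{tabular}{cccc}
 & $\lambda_1<0$ & $\lambda_1=0$ & $\lambda_1>0$\\ \hline
$\lambda_2>0$ & $\e^{-2\lambda_2h}$ & $h^{-1}\e^{-2\lambda_2h}$ & $\e^{-2(\lambda_1+\lambda_2)h}$\\
$\lambda_2=0$ & $h^{-1}$ & $h^{-1}$ & $\e^{-2\lambda_1h}$\\
$\lambda_2<0$ & $1$ & $1$ & $\e^{-2\max\{0,\lambda_1+\lambda_2\}h}$
\end{tabular}
\end{ruledtabular}
\end{table}

\section{The Role of the First and Last Snapshots}
\label{sec:ends}

Li \textit{et al.}\ single out the first and last snapshots through an identity that they obtain from a block tridiagonal linear system.
The identity is a special case of Eq.~(\ref{duality}).
Take $\uu=\uu^*$ and $\z=\z_{\y^*}$, so that the right-hand side of Eq.~(\ref{duality}) is $2E^*$, and write $\x_m=\x(mh)$.
Variation of constants gives $\x_m-\e^{\A_mh}\x_{m-1}=\W_m\z(mh)$, and $\z(0)=\e^{\A_1h}\z(h)$.
Thus, for arbitrary initial and final states,
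\begin{equation}
\label{ends}
2E^*(\x_0,\xf)=\xf^\top\W_M^{-1}\left(\xf-\e^{\A_Mh}\x_{M-1}\right)
-\x_0^\top\e^{\A_1h}\W_1^{-1}\left(\x_1-\e^{\A_1h}\x_0\right),
\end{equation}
which is Eq.~(5) of Ref.~\cite{Li2017}.
The intermediate snapshots still matter, but they enter only through $\x_1$ and $\x_{M-1}$.

The two ends are exchanged by reversing time.
If $\x(t)$ solves Eq.~(\ref{dynamics}), then $\x(T-t)$ solves it for the snapshots $-\A_M,\dots,-\A_1$ and the input $-\uu(T-t)$, which has the same energy.
These snapshots are again controllable, since the Gramian of $-\A_m$ is $\e^{-\A_mh}\W_m\e^{-\A_mh}$.
Steering a state to the origin therefore needs no separate analysis.

\section{The Scaling Laws for Any Number of Snapshots}
\label{sec:general}

Define the tail sums and their maximum by
\[
s_l=\lambda_{l+1}+\dots+\lambda_M\quad(0\le l<M),\qquad s_M=0,\qquad \sigma=\max_{0\le l\le M}s_l .
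\]
Put $\kappa=1$ if $s_{m-1}=s_m=\sigma$ for some $m$, and $\kappa=0$ otherwise.

\medskip
\noindent\textbf{Theorem.}
\textit{Consider $M\ge1$ undirected snapshots, each controllable from the same $p\ge1$ driver nodes.}
\begin{enumerate}
\item[(a)] \textit{There are a constant $C>0$ and an integer $\gamma\ge1$ such that, as $h\to0$,}
\[
\Elb=\frac{1+O(h)}{2Mh},\qquad \Eub=\bigl(C+O(h)\bigr)h^{-\gamma}.
\]
\item[(b)] \textit{Let $E$ be $\Elb$ or $\Eub$. If the network is nondegenerate for $E$, then, as $h\to\infty$,}
\begin{equation}
\label{law}
E\asymp h^{-\kappa}\,\e^{-2\sigma h}.
\end{equation}
\item[(c)] \textit{The same statements hold for the smallest and largest energies needed to steer a unit vector to the origin, with $\lambda_m$, $\Pj_m$ and $s_l$ computed from the sequence $-\A_M,\dots,-\A_1$.}
\end{enumerate}

The whole proof is in SI Sec.~\ref{si:proof}; it does not use the later SI sections.
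To recover the cases of Ref.~\cite{Li2017}, let $M\ge2$ and put $\mu=\max_{l\le M-2}s_l$, so that $\sigma=\max\{0,\lambda_M,\mu\}$.
If $\lambda_1,\dots,\lambda_{M-1}$ are nonzero, Eq.~(\ref{law}) reads
\begin{equation}
\label{cases}
E\asymp
\begin{cases}
\e^{-2\max\{\lambda_M,\mu\}h} & \text{if }\lambda_M>0,\\
\e^{-2\mu h} & \text{if }\lambda_M\le0\text{ and }\mu>0,\\
h^{-1} & \text{if }\lambda_M=0\text{ and }\mu\le0,\\
1 & \text{if }\lambda_M<0\text{ and }\mu\le0.
\end{cases}
\end{equation}
This is their classification by the last snapshot, and it does not involve the driver nodes.
Part (c) gives their classification by the first snapshot.

The theorem differs from the statements printed in Ref.~\cite{Li2017} in four respects.
(i) Condition (\ref{nondeg}) is not stated there.
It cannot be omitted: when all $\lambda_m$ are positive, it is necessary as well as sufficient for Eq.~(\ref{law}) (SI Sec.~\ref{si:nondeg}).
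(ii) An earlier snapshot with $\lambda_m=0$ can contribute a factor $h^{-1}$ that is missing there, as in the first row of Table~\ref{tab:two}.
(iii) The power $h^{-N}$ fitted to $\Eub$ in their SI does not hold in general.
For large $h$ the algebraic decay is $h^{-1}$, as found for static networks in Ref.~\cite{Duan2018}.
For small $h$ the form $h^{-\gamma}$ of their main text is correct, and $\gamma=2\lceil (N-p)/(Mp)\rceil+1$ for almost all symmetric snapshots (SI Sec.~\ref{si:gamma}).
(iv) Their formulas for the constant in the last line of Eq.~(\ref{cases}) are approximations, and in general are not the limiting values (SI Sec.~\ref{si:plateau}).

\section{Discussion}

For long snapshots, each energy bound of a nondegenerate network behaves like that of a single node with growth rates $\lambda_1,\dots,\lambda_M$.
An input applied at time $lh$ is amplified by $\e^{s_lh}$ before the end, and the order of the energy is set by the most favorable time.
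This also accounts for the advantage of temporal networks in the Laplacian model.
The aggregated network $M^{-1}\sum_m\A_m$ has extreme eigenvalue $s_0/M$.
If it is controllable and runs for time $Mh$, the theorem for one snapshot gives it the exponential rate $2\max\{0,s_0\}$ in $h$.
The temporal network has the rate $2\max_l s_l$, which is never smaller.

Reference~\cite{Li2017} closes with a remark on directed networks, and the argument covers part of that case.
Replace $\A_m$ by $\A_m^\top$ in Eq.~(\ref{adjoint}), and suppose that in each controllable snapshot the extreme real part is attained only by a real simple eigenvalue $\lambda_m$.
The exponentials in Eq.~(\ref{projlimit}) then converge to spectral projectors $\Pj_m$ of $\A_m^\top$, and hence are bounded for $r\ge0$.
The inequalities for $|\w|$ in SI Sec.~\ref{si:proof} therefore hold up to constant factors, and Eq.~(\ref{law}) again follows from condition (\ref{nondeg}).
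We make no claim for complex or defective extreme eigenvalues, or for snapshots that are not individually controllable.

\begin{thebibliography}{99}

\bibitem{Kalman1960}
Kalman, R. E. Contributions to the theory of optimal control.
\textit{Bol. Soc. Mat. Mexicana} \textbf{5}, 102--119 (1960).

\bibitem{Liu2011}
Liu, Y.-Y., Slotine, J.-J. \& Barab\'asi, A.-L. Controllability of complex networks.
\textit{Nature} \textbf{473}, 167--173 (2011).

\bibitem{Yan2012}
Yan, G., Ren, J., Lai, Y.-C., Lai, C.-H. \& Li, B. Controlling complex networks: How much energy is needed?
\textit{Phys. Rev. Lett.} \textbf{108}, 218703 (2012).

\bibitem{Duan2018}
Duan, G., Li, A., Meng, T., Zhang, G. \& Wang, L. Energy cost for controlling complex networks.
arXiv:1809.06067 (2018).

\bibitem{Seidman1988}
Seidman, T. I. How violent are fast controls?
\textit{Math. Control Signals Systems} \textbf{1}, 89--95 (1988).

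\bibitem{Trelat2026}
Tr\'elat, E. \& Zuazua, E. Two-term small-time spectral expansions for controllability Gramians.
arXiv:2609.37077 (2026).

\bibitem{Umezu2026}
Umezu, K. \& Sato, K. Infinite-horizon controllability scores for linear time-invariant systems.
arXiv:2601.10260 (2026).

\bibitem{Holme2012}
Holme, P. \& Saram\"aki, J. Temporal networks.
\textit{Phys. Rep.} \textbf{519}, 97--125 (2012).

\bibitem{Li2017Science}
Li, A., Cornelius, S. P., Liu, Y.-Y., Wang, L. \& Barab\'asi, A.-L. The fundamental advantages of temporal networks.
\textit{Science} \textbf{358}, 1042--1046 (2017).

\bibitem{Li2017}
Li, A., Cornelius, S. P., Liu, Y.-Y., Wang, L. \& Barab\'asi, A.-L. Control energy scaling in temporal networks.
arXiv:1712.06434 (2017).

\bibitem{Wazewski1948}
Wa\.zewski, T. Sur la limitation des int\'egrales des syst\`emes d'\'equations diff\'erentielles lin\'eaires ordinaires.
\textit{Studia Math.} \textbf{10}, 48--59 (1948).

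\end{thebibliography}

\newpage
\section*{Supplementary Information}
\appendix

\section{Proof of the theorem for $M$ snapshots and $p$ driver nodes}
\label{si:proof}

Part (c) follows from (a) and (b) by the time reversal of Sec.~\ref{sec:ends}.

\subsection{Small $h$}

On snapshot $m$ we have, for $0\le\tau\le1$,
\[
\z(mh-h\tau)=\e^{\A_mh\tau}\e^{\A_{m+1}h}\cdots\e^{\A_Mh}\y .
\]
Substituting this into Eq.~(\ref{gramian}) shows that $\Weff$ is an entire function of $h$, with
\[
\Weff=Mh\,\B\B^\top+O(h^2).
\]
Hence $\eta_{\max}=Mh+O(h^2)$, which is the law for $\Elb$.
The determinant of $\Weff$ is positive for $h>0$, so $\Weff^{-1}$ is meromorphic by Cramer's rule.
Thus $\Weff^{-1}=h^{-\gamma}(\mathbf{G}+O(h))$ for an integer $\gamma$ and a matrix $\mathbf{G}\ne\zero$.
Since $\Eub=\frac12\|\Weff^{-1}\|$, the law for $\Eub$ follows with $C=\frac12\|\mathbf{G}\|$, and $\Eub\ge\Elb$ forces $\gamma\ge1$.
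This proves (a).

\subsection{Large $h$}

\textit{Step 1: removing the driver nodes.}
Each $\W_m(1)$ is positive definite, so there is a constant $c>0$ such that
\[
\int_0^1|\B^\top\e^{\A_mr}\vv|^2\dr\ \ge\ c\int_0^2|\e^{\A_mr}\vv|^2\dr
\qquad\text{for all $m$ and $\vv$.}
\]
For $h\ge1$, cut each snapshot into windows of length between $1$ and $2$.
On a window of snapshot $m$ that ends at time $t$ we have $\z(t-r)=\e^{\A_mr}\z(t)$.
The integral of $|\B^\top\z|^2$ over the window is therefore at least $c$ times that of $|\z|^2$.
Adding the windows, and using $\|\B\|=1$ for the upper bound, we get
\begin{equation}
\label{windows}
c\int_0^T|\z|^2\dt\ \le\ \y^\top\Weff\,\y\ \le\ \int_0^T|\z|^2\dt .
\end{equation}

\textit{Step 2: reducing to a single node.}
Let $\lambda(t)=\lambda_m$ on snapshot $m$, and put
\[
\Lambda(t)=\int_t^T\lambda(r)\dr,\qquad J=\int_0^T\e^{2\Lambda(t)}\dt .
\]
For a unit vector $\y$, write $\z=\e^{\Lambda}\w$.
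Then $\dot\w=(\lambda\Id-\A)\w$, with end values
\[
\w(T)=\y,\qquad \w(0)=\K\y,\qquad
\K=\e^{(\A_1-\lambda_1\Id)h}\cdots\e^{(\A_M-\lambda_M\Id)h}.
\]
The matrix $\lambda\Id-\A$ is semidefinite, so $\frac{\mathrm d}{\mathrm dt}|\w|^2=2\w^\top(\lambda\Id-\A)\w$ has a fixed sign, and $|\w|$ lies between its end values:
\begin{align*}
|\K\y|&\le|\w(t)|\le1 &&\text{for the largest eigenvalues,}\\
1&\le|\w(t)|\le|\K\y| &&\text{for the smallest eigenvalues.}
\end{align*}
Insert these bounds in Eq.~(\ref{windows}).
Maximizing over $\y$ in the first case and minimizing in the second gives, respectively,
\begin{equation}
\label{sandwich}
c\,\|\K\|^2J\le\eta_{\max}\le J,
\qquad\qquad
c\,J\le\eta_{\min}\le\|\K^{-1}\|^{-2}J .
\end{equation}
By the spectral theorem,
\begin{equation}
\label{projlimit}
\e^{\pm(\A_m-\lambda_m\Id)r}\to\Pj_m\qquad\text{as }r\to\infty,
\end{equation}
with the plus sign in the first case and the minus sign in the second.
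So $\K\to\Pj_1\cdots\Pj_M$ in the first case, and $\K^{-1}\to\Pj_M\cdots\Pj_1$ in the second.
These two products are transposes of each other, and they are nonzero by condition (\ref{nondeg}).
(For the directed snapshots of the Discussion the projectors are oblique, and condition (\ref{nondeg}) for $\Eub$ is to be read in the second order, $\Pj_M\cdots\Pj_1\ne\zero$.)
In both cases Eq.~(\ref{sandwich}) gives $E\asymp1/J$.

\textit{Step 3: the scalar integral.}
Snapshot $m$ contributes to $J$ the positive amount
\[
\e^{2s_mh}\int_0^h\e^{2\lambda_mr}\dr\ \asymp
\begin{cases}
\e^{2\max\{s_{m-1},s_m\}h} & \text{if }\lambda_m\ne0,\\
h\,\e^{2s_mh} & \text{if }\lambda_m=0,
\end{cases}
\]
where we used $s_{m-1}=s_m+\lambda_m$.
Summing over $m$ gives $J\asymp h^{\kappa}\e^{2\sigma h}$.
This proves (b). \hfill$\square$

\section{The nondegeneracy condition}
\label{si:nondeg}

\textit{It holds almost everywhere.}
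Draw the snapshots independently from the Gaussian orthogonal ensemble.
Their extreme eigenvalues are almost surely simple, and the corresponding eigenlines are independent and uniformly distributed.
Almost surely no two of these lines are orthogonal.
The ensemble has a positive density, so condition (\ref{nondeg}) holds for Lebesgue almost all symmetric snapshots.

\textit{It cannot be omitted.}
Take
\[
\A_1=-\A_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \B=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Both snapshots are controllable and have largest eigenvalue $1$, so Ref.~\cite{Li2017} predicts $\Elb\asymp\e^{-4h}$.
But here $\z(h-r)=\z(h+r)$, so $\Weff=2\W_2$, and the theorem for one snapshot gives $\Elb\asymp\e^{-2h}$.

More generally, suppose that all $\lambda_m$ are positive and that $\Pj_1\cdots\Pj_M=\zero$.
Then $\kappa=0$ and $\Lambda(0)=\sigma h$.
Put $a=\min_m\lambda_m$ and $b=\max_m\|\A_m-\lambda_m\Id\|$, so that $\e^{-bt}|\K\y|\le|\w(t)|\le\e^{bt}|\K\y|$.
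For the largest eigenvalues $\|\K\|\to0$, and Eq.~(\ref{windows}) and dominated convergence give
\[
\e^{-2\sigma h}\eta_{\max}\le\int_0^\infty\e^{-2at}\min\left\{1,\e^{2bt}\|\K\|^2\right\}\dt\to0 .
\]
For the smallest eigenvalues $\|\K^{-1}\|\to0$, and Eq.~(\ref{windows}) gives
\[
\e^{-2\sigma h}\eta_{\min}\ge c\,\|\K^{-1}\|^{-2}\int_0^1\e^{-2(\lambda_1+b)t}\dt\to\infty .
\]
In both cases Eq.~(\ref{law}) fails.

\textit{What remains without it.}
Equation~(\ref{sandwich}) gives $\Elb\ge1/(2J)$ and $\Eub\le1/(2cJ)$ for all $h\ge1$, each with its own $J$, whether or not condition (\ref{nondeg}) holds.
Moreover, $\Weff-\W_M$ is positive semidefinite.
So neither bound exceeds its value for the last snapshot alone, and a single snapshot is always nondegenerate.

\section{The exponent of $\Eub$ for small $h$}
\label{si:gamma}

Let $k_0=\lceil(N-p)/(Mp)\rceil$.
Let $k_1$ be the least integer for which the columns of the matrices $\A_m^j\B$, with $1\le m\le M$ and $0\le j\le k_1$, span $\mathbb{R}^N$; it exists by controllability.
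We show that
\begin{equation}
\label{gammabounds}
2k_0+1\le\gamma\le2k_1+1 .
\end{equation}
For $M=1$, Seidman proved that $\gamma=2k_1+1$ \cite{Seidman1988}, and the Taylor expansion below is the usual approach to his result.
For unit $\y$, Eq.~(\ref{gramian}) reads
\[
\y^\top\Weff\,\y=h\sum_{m=1}^M\int_0^1|f_m(\tau)|^2\,\mathrm{d}\tau,
\qquad
f_m(\tau)=\sum_{j\ge0}\frac{(h\tau)^j}{j!}\,\B^\top\A_m^j\z(mh).
\]
All estimates below are uniform in $\y$.

Since $\z(mh)=\y+O(h)$, the largest of the numbers $|\B^\top\A_m^j\z(mh)|$ with $j\le k_1$ is bounded away from zero for small $h$.
All norms on polynomials of degree at most $k_1$ are equivalent.
So for some $m$, the Taylor polynomial of $f_m$ of degree $k_1$ has $L^2$ norm at least a constant times $h^{k_1}$, while the remainder is $O(h^{k_1+1})$.
Hence $\eta_{\min}$ is at least a constant times $h^{2k_1+1}$, which is the upper bound on $\gamma$.

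For the lower bound we may assume $k_0\ge1$.
The equations $\B^\top\y=\zero$ and $\B^\top\A_m^j\z(mh)=\zero$, for all $m$ and $1\le j<k_0$, are $p+Mp(k_0-1)<N$ linear conditions on $\y$.
Choose a unit solution.
Each $f_m$ then varies by $O(h^{k_0})$ on $[0,1]$.
As $\B^\top\z$ is continuous and vanishes at $T$, it is $O(h^{k_0})$ on all of $[0,T]$.
Thus $\eta_{\min}=O(h^{2k_0+1})$, which proves Eq.~(\ref{gammabounds}).

The two bounds agree for almost all symmetric snapshots.
To see this, split the $N-p$ undriven nodes into $Mp$ groups of at most $k_0$ nodes, one group for each pair of a snapshot and a driver.
Let each snapshot consist of $p$ disjoint paths, each starting at a driver and running through the corresponding group.
The columns of $\A_m^j\B$ with $j\le k_0$ span the coordinates of the nodes on these paths, so over all $m$ they span $\mathbb{R}^N$.
Some $N\times N$ minor of these columns is therefore a nonzero polynomial in the entries of the snapshots.
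Outside its zero set $k_1\le k_0$, and $\gamma=2k_0+1$.

With one driver node, this generic value is $2N-1$ for a static network.
For two snapshots it is $N$ or $N+1$, whichever is odd, close to the value $N$ fitted in Ref.~\cite{Li2017}.

\section{The level of the constant regime}
\label{si:plateau}

Suppose that $s_l<0$ for every $l<M$.
Then $\lambda_M<0$, and $\Lambda\le-\varepsilon h$ on $[0,T-h/2]$ for some fixed $\varepsilon>0$, so $\int_0^{T-h/2}\e^{2\Lambda}\dt\to0$.

For $\Elb$ we have $|\z|\le\e^{\Lambda}$, and it follows that $\Weff\to\W_M(\infty)$.
The trace of this limit is $1/(2C_0)$, where
\[
C_0=-\frac{1}{\operatorname{tr}\left(\B^\top\A_M^{-1}\B\right)}
\]
is the constant given in Ref.~\cite{Li2017}.
Hence $C_0\le\lim_{h\to\infty}\Elb\le NC_0$.
The first inequality is strict for $N\ge2$, because $\W_M(\infty)$ is positive definite.

For $\Eub$, assume condition (\ref{nondeg}) and choose a unit $\y$ that minimizes $|\K\y|$.
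By Step 2, $\w$ is bounded uniformly for large $h$.
On the last snapshot $\w(t)=\e^{-(\A_M-\lambda_M\Id)(t-T+h)}\w(T-h)$, so Eq.~(\ref{projlimit}) gives $\w(t)=\y+o(1)$ uniformly for $t\ge T-h/2$.
Therefore $\eta_{\min}\le\int_0^T|\z|^2\dt=1/(2|\lambda_M|)+o(1)$.
Since $\Weff-\W_M(1)$ is positive semidefinite for $h\ge1$, we conclude that
\[
|\lambda_M|-o(1)\ \le\ \Eub\ \le\ \tfrac12\left\|\W_M(1)^{-1}\right\| .
\]
Under these assumptions, then, both energies eventually lie between positive constants that depend only on the last snapshot and the driver nodes.

In the borderline case $\lambda_M<0$, $\mu=0$, $\kappa=0$, the theorem still gives $E\asymp1$ for a nondegenerate network, but earlier snapshots contribute to the level.
For a single node with $\lambda_1=-\lambda_2=a>0$ we have $\Weff=J\to1/a$, so $E\to a/2$.
The approximation in the SI of Ref.~\cite{Li2017} gives $a/(2a+1)$.

\end{document}
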